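# A short analysis of multiplicative regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear inverse problems have to be regularized, and most regularization methods depend on a parameter. Multiplicative regularization minimizes the product of the squared residual norm and the squared solution norm, and in doing so selects a Tikhonov parameter.

Gorgin proved that, for a finite-dimensional problem with data close to nonzero exact data, this parameter exists and is unique near zero. If the data lie outside the column space, the parameter is positive, gives a strict local minimizer of the product, and is asymptotically proportional to the squared distance from the data to that space.

We give a short proof of the whole theorem. On the row space, the exact solution is a nondegenerate minimizer of a polynomial. We perturb this minimizer and read off the parameter afterwards. The same order of work gives a short proof of Gorgin's existence and convergence results for the parameter in Hilbert space, for data near nonzero exact data and outside the closure of the range.

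## 1 Introduction

### 1.1 Linear inverse problems and Tikhonov regularization

Consider a bounded linear operator $T:X\to Y$ between real Hilbert spaces. The exact data $y^*\neq0$ and the exact solution $x^*\in N(T)^\perp$ satisfy $Tx^*=y^*$, but only an approximation $y$ of $y^*$ is available. For $\alpha>0$, the Tikhonov solution

$$x_{\alpha,y}=(T^*T+\alpha I)^{-1}T^*y$$

is the minimizer of $\|Tx-y\|^2+\alpha\|x\|^2$.

### 1.2 Multiplicative regularization

In multiplicative regularization, one looks for a nonzero local minimizer of

$$J(x;y)=\tfrac12\|Tx-y\|^2\|x\|^2.$$

The gradient of $J$ with respect to $x$ is

$$G(x,y)=\|x\|^2\,T^*(Tx-y)+\|Tx-y\|^2\,x. \tag{1.2.1}$$

Dividing by $\|x\|^2$ shows that a nonzero stationary point with nonzero residual is a Tikhonov solution. Its parameter is a root of

$$F(\alpha,y)=\|Tx_{\alpha,y}-y\|^2-\alpha\|x_{\alpha,y}\|^2. \tag{1.2.2}$$

The main result of Gorgin's dissertation [4, Sections 3.3–3.4] describes this root for finite-dimensional problems with data near $y^*$. It is stated in full as Theorem 2 below.

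The proof in [4] first solves $F=0$, and then shows that the root has the right sign and yields a minimizer of $J$. We find the minimizer first. The parameter is then a quotient of two squares, so it is automatically nonnegative. Positivity of the Hessian on the row space is inherited from the exact problem.

### 1.3 Outline

Section 2 reviews earlier work. Section 3 proves the main theorem, using only linear algebra and calculus, including the implicit function theorem. Section 4 treats Hilbert spaces and is independent of Section 3. Section 5 compares the proofs with the original ones.

## 2 Literature review

### 2.1 Multiplicative regularization

The method goes back to van den Berg, van Broekhoven and Abubakar [9]. Orozco Rodríguez [7] and Gorgin [4] studied it as a parameter choice rule. The relation between $J$ and $F$ in Lemma 1, and the splitting of $F$ in Section 3.4, are taken from [4]. Both are proved again here.

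Gockenbach and Gorgin [3] later showed that the rule is well defined for data near the exact data and outside the range. They also obtained weak convergence when a sufficiently large part of the error lies outside the range. This description follows the abstract of [3]; our step-by-step comparison of proofs is with [4].

### 2.2 Related rules and techniques

Regińska [8] proposed choosing $\alpha$ as a local minimizer of

$$\phi(\alpha,y)=J(x_{\alpha,y};y).$$

Bazán [1] computed this parameter by a fixed-point iteration. Ito, Jin and Takeuchi [6] studied a related rule based on the minimum value of the Tikhonov functional. These formulations all take $\alpha$ as the unknown.

The tools we use are classical. Following a nondegenerate minimizer with the implicit function theorem is standard in sensitivity analysis; see Fiacco [2]. Section 4.1 uses the direct method of the calculus of variations. The noise condition in Section 4.2, and its use to bound the residual from below, come from Hanke and Raus [5]. Our contribution is to apply these tools to $J$ itself, which makes most of the analysis of $F$ unnecessary.

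## 3 The finite-dimensional problem

### 3.1 Notation and assumptions

Here the operator is a matrix $A\in\mathbb R^{m\times n}$ of any shape and rank, and the data are written $b$. We assume that $0\ne b^*\in\operatorname{col}(A)$. The orthogonal projection of $b$ onto $\operatorname{col}(A)^\perp$ is denoted by $\hat b$.

Let $V=N(A)^\perp=\operatorname{col}(A^T)$, and let $M:V\to V$ be the restriction of $A^TA$. Since $M$ is positive definite,

$$x_{\alpha,b}=(M+\alpha I)^{-1}A^Tb\in V$$

is defined and continuous on $[0,\infty)\times\mathbb R^m$. For $\alpha>0$ it is the Tikhonov solution. For $\alpha=0$ it is the minimum-norm least-squares solution. Thus (1.2.2) also defines $F$ at $\alpha=0$, and

$$x_{0,b^*}=x^*\neq0,\qquad b-Ax_{0,b}=\hat b,\qquad F(0,b)=\|\hat b\|^2. \tag{3.1.1}$$

### 3.2 Preliminaries

**Lemma 1.** *Let $b\in\mathbb R^m$, $x\in V\setminus\{0\}$ and $\alpha\ge0$. The following are equivalent:*

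1. *$G(x,b)=0$ and $\alpha=\|Ax-b\|^2/\|x\|^2$.*
2. *$x=x_{\alpha,b}$ and $F(\alpha,b)=0$.*

*Proof.* Each statement includes the equation $\|Ax-b\|^2=\alpha\|x\|^2$. Given this equation, (1.2.1) becomes

$$G(x,b)=\|x\|^2\big((M+\alpha I)x-A^Tb\big),$$

which vanishes exactly when $x=x_{\alpha,b}$. ∎

### 3.3 Analysis of the method

We can now prove the main theorem. In [4], the function $r$ is asserted to be $C^1$.

**Theorem 2.** *Let $0\neq b^*\in\operatorname{col}(A)$. There exist $\delta_1>0$, an open ball $B$ centered at $b^*$, and a $C^\infty$ function $r:B\to[0,\delta_1)$ with the following properties.*

1. *For each $b\in B$, $r(b)$ is the only root of $F(\cdot,b)$ in $[0,\delta_1)$. It is positive if and only if $b\notin\operatorname{col}(A)$.*
2. *For $b\in B\setminus\operatorname{col}(A)$, the point $x_{r(b),b}$ is a nonzero strict local minimizer of $J(\cdot;b)$ on $\mathbb R^n$, with positive definite Hessian. Moreover, $r(b)$ is a local minimizer of $\phi(\cdot,b)$.*
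3. *As $b\to b^*$, we have $r(b)\to0$ and $x_{r(b),b}\to x^*$. As $b\to b^*$ with $b\notin\operatorname{col}(A)$,*

$$\frac{\|\hat b\|^2}{r(b)}\to\|x^*\|^2.$$

*Proof.* The polynomial map $G$ sends $V\times\mathbb R^m$ into $V$, so it is also the gradient of the restriction of $J$ to $V$. For $v\in V$,

$$J(x^*+v;b^*)=\tfrac12\|Av\|^2\|x^*+v\|^2=\tfrac12\|x^*\|^2\|Av\|^2+O(\|v\|^3).$$

Hence $G(x^*,b^*)=0$, and the Hessian on $V$ at this point is the positive definite operator $\|x^*\|^2M$.

The implicit function theorem gives an open neighborhood $U$ of $x^*$ in $V\setminus\{0\}$, an open ball $B$ centered at $b^*$, and a $C^\infty$ map $\xi:B\to U$ such that $\xi(b)$ is the only zero of $G(\cdot,b)$ in $U$. In particular, $\xi(b^*)=x^*$. Define

$$r(b)=\frac{\|A\xi(b)-b\|^2}{\|\xi(b)\|^2}.$$

This function is $C^\infty$ and nonnegative, and $r(b^*)=0$. By Lemma 1,

$$\xi(b)=x_{r(b),b},\qquad F(r(b),b)=0. \tag{3.3.1}$$

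By continuity, we can choose $\delta_1>0$ and shrink $B$ so that $x_{\alpha,b}\in U$ on $[0,\delta_1)\times B$. We shrink $B$ once more so that, for all $b\in B$, we have $r(b)<\delta_1$ and the Hessian of $J(\cdot;b)$ on $V$ is positive definite at $\xi(b)$.

*Part 1.* Let $\alpha\in[0,\delta_1)$ be a root of $F(\cdot,b)$. By Lemma 1, $x_{\alpha,b}$ is a zero of $G(\cdot,b)$ in $U$, so it equals $\xi(b)$. The formula for $\alpha$ in Lemma 1 then gives $\alpha=r(b)$. It follows that $r(b)=0$ exactly when $F(0,b)=0$. By (3.1.1), this means $b\in\operatorname{col}(A)$.

*Part 2.* For $x\in V$ and $z\in N(A)$,

$$J(x+z;b)=J(x;b)+\tfrac12\|Ax-b\|^2\|z\|^2.$$

The Hessian at $\xi(b)$ is therefore block diagonal with respect to $V\oplus N(A)$. The first block is positive definite by the choice of $B$. The second is $\|A\xi(b)-b\|^2I$, which is positive definite because $b\notin\operatorname{col}(A)$. Thus the stationary point $\xi(b)$ is a strict local minimizer on $\mathbb R^n$.

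The continuous curve $\alpha\mapsto x_{\alpha,b}$ passes through $\xi(b)$ at $\alpha=r(b)$. Hence $r(b)$ is a local minimizer of $\phi(\cdot,b)$.

Part 3 is proved next.

### 3.4 Rate of convergence

*Part 3.* The first two limits follow from (3.3.1) and the continuity of $r$ and $\xi$.

Applying $M^{-1}$ to $(M+\alpha I)x_{\alpha,b}=A^Tb$ gives $x_{0,b}-x_{\alpha,b}=\alpha M^{-1}x_{\alpha,b}$. Therefore

$$b-Ax_{\alpha,b}=\hat b+\alpha AM^{-1}x_{\alpha,b}.$$

The two terms on the right are orthogonal, so

$$F(\alpha,b)=\|\hat b\|^2-\alpha\,q(\alpha,b),\qquad q(\alpha,b)=\|x_{\alpha,b}\|^2-\alpha\|AM^{-1}x_{\alpha,b}\|^2. \tag{3.4.1}$$

The function $q$ is continuous, and $q(0,b^*)=\|x^*\|^2$. For $b\notin\operatorname{col}(A)$, we conclude that $\|\hat b\|^2/r(b)=q(r(b),b)\to\|x^*\|^2$. ∎

**Remark.** In [4], $F$ is extended to negative parameters by $F(-\alpha,b)=2F(0,b)-F(\alpha,b)$, and uniqueness is stated on $(-\delta_1,\delta_1)$. This version also follows. When choosing $\delta_1$ and $B$, require in addition that $q>0$ on $[0,\delta_1)\times B$. Then (3.4.1) gives $F(-\alpha,b)=\|\hat b\|^2+\alpha q(\alpha,b)>0$ for $0<\alpha<\delta_1$, so the extension adds no roots.

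## 4 The infinite-dimensional problem

We return to the setting of Section 1.1, where $R(T)$ need not be closed. Let $\hat y$ be the orthogonal projection of $y$ onto $R(T)^\perp$, so that $\|\hat y\|=\inf_x\|Tx-y\|$. Put

$$\delta=\|y-y^*\|,\qquad c=\frac{\|y^*\|}{3\|T\|},\qquad \epsilon=\frac{c\,\|y^*\|}{3\|x^*\|}.$$

As in the proof of [4, Theorem 24], we need $\hat y\neq0$, that is, $y\notin\overline{R(T)}$. Section 4.3 shows that the closure cannot be omitted.

### 4.1 Analysis of the method

Again we find the minimizer before the parameter.

**Theorem 3.** *Let $0\ne y^*\in R(T)$, and suppose that $\delta<\epsilon$ and $\hat y\ne0$.*

1. *There is a root $\rho>0$ of $F(\cdot,y)$ such that $x_{\rho,y}$ is a nonzero local minimizer of $J(\cdot;y)$ and*

$$\frac{\|\hat y\|^4}{\delta^2\|x^*\|^2}\le\rho\le\frac{\delta^2\|x^*\|^2}{c^4}. \tag{4.1.1}$$

2. *The function $F(\cdot,y)$ has a smallest positive root $\alpha(y)$, and $\alpha(y)\le\delta^2\|x^*\|^2/c^4$.*

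*Proof.* Let $K=\{x:\|Tx-y\|\le\|y\|/2\}$, a closed convex set. Since $\|y^*\|\le\|T\|\|x^*\|$, we have $\delta<\|y^*\|/9$, and so $\|y\|/2>\|y^*\|/3$. It follows that $x^*\in K$. Also, every $x\in K$ satisfies $\|Tx\|\ge\|y\|/2$, and hence $\|x\|\ge c$.

A minimizing sequence for $J(\cdot;y)$ on $K$ is bounded, because $J(x;y)\ge\frac12\|\hat y\|^2\|x\|^2$. A subsequence converges weakly to some $\xi\in K$. Both factors of $J$ are nonnegative and weakly lower semicontinuous, so $\xi$ minimizes $J(\cdot;y)$ on $K$. Comparison with $x^*$ gives

$$\|T\xi-y\|\,\|\xi\|\le\delta\|x^*\|. \tag{4.1.2}$$

Thus $\|T\xi-y\|\le\delta\|x^*\|/c<\|y^*\|/3<\|y\|/2$. The point $\xi$ is interior to $K$, so it is a local minimizer on $X$.

Set $\rho=\|T\xi-y\|^2/\|\xi\|^2>0$. Since $G(\xi,y)=0$, formula (1.2.1) gives $\xi=x_{\rho,y}$, and hence $F(\rho,y)=0$. The bounds (4.1.1) follow from (4.1.2), together with $\|T\xi-y\|\ge\|\hat y\|$ and $\|\xi\|\ge c$.

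For part 2, fix $u\in X$ with $\|Tu-y\|^2<2\|\hat y\|^2$. Every positive root $\alpha$ satisfies

$$2\|\hat y\|^2\le2\|Tx_{\alpha,y}-y\|^2=\|Tx_{\alpha,y}-y\|^2+\alpha\|x_{\alpha,y}\|^2\le\|Tu-y\|^2+\alpha\|u\|^2.$$

The positive roots are therefore bounded away from zero. Since $F(\cdot,y)$ is continuous on $(0,\infty)$, there is a smallest one, and it is at most $\rho$. ∎

In particular, any prescribed interval $(0,\alpha^*)$ contains a root when $\hat y\ne0$ and $\delta$ is small enough. Moreover, $\alpha(y)\to0$ as $y\to y^*$ through such data. These are Theorem 24 and Lemma 25 of [4].

### 4.2 Rate of convergence

**Corollary 4.** *Fix $\theta\in(0,1]$. Let $y\to y^*$ through data satisfying $0<\delta<\epsilon$ and $\|\hat y\|\ge\theta\delta$. For each $y$, let $\rho$ be a root constructed in the proof of Theorem 3. Then*

$$\frac{\theta^2}{\|x^*\|^2}\le\frac{\rho}{\|\hat y\|^2}\le\frac{\|x^*\|^2}{c^4\theta^2},$$

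*and $x_{\rho,y}\to x^*$ weakly.*

*Proof.* The bounds follow from (4.1.1). By (4.1.2), the points $\xi=x_{\rho,y}$ satisfy $\|\xi\|\le\|x^*\|/\theta$ and $\|T\xi-y\|\le\delta\|x^*\|/c\to0$. They lie in $N(T)^\perp$, because $\rho\xi=T^*(y-T\xi)$. Every weak subsequential limit thus lies in $N(T)^\perp$ and solves $Tx=y^*$, so it equals $x^*$. Boundedness now gives weak convergence. ∎

This is the rate conjectured in [4, (5.2.1)], but for the root $\rho$. The conjecture concerns the smallest root, and we do not claim that the two coincide. See [3] for earlier convergence results of this kind.

### 4.3 Counter-example

The hypothesis $\hat y\neq0$ in Theorem 3 cannot be weakened to $y\notin R(T)$. On $L^2(0,1)$, take $(Tx)(s)=sx(s)$, $x^*=1$ and $y(s)=s+\delta$ with $\delta>0$. Then $y\notin R(T)$, because $1+\delta/s$ is not square integrable. Integration by parts gives

$$\begin{aligned}
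\frac{F(\alpha,y)}{\alpha}&=\int_0^1\frac{\alpha-s^2}{(s^2+\alpha)^2}(s+\delta)^2\,ds\\
&=\frac{(1+\delta)^2}{1+\alpha}-2\int_0^1\frac{s(s+\delta)}{s^2+\alpha}\,ds\le(1+\delta)^2-2+\pi\sqrt\alpha .
\end{aligned}$$

For every $0<\delta\le1/10$, there is therefore no root in $(0,1/100]$.

## 5 Conclusions

The main theorem of [4] follows from the stability of one nondegenerate minimum of a polynomial. Both proofs use the implicit function theorem once. Applying it to the gradient of $J$ on the row space removes most of the work before and after that step, as Table 5.1 shows.

**Table 5.1.** The two proofs of Theorem 2

| Step | Proof in [4] | Present proof |
|---|---|---|
| Regularity | Singular value expansions, limits of $F$ and its derivatives at $\alpha=0$, and a reflected extension | $G$ is a polynomial |
| Sign of $r$ | Mean value theorem and the sign of $\partial F/\partial\alpha$ | $r$ is a quotient of squares |
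| Minimality | Full Hessian, an oblique splitting along $\partial x_{\alpha,b}/\partial\alpha$, and comparison with $\partial F/\partial\alpha$ | Continuity on $V$, and a multiple of the identity on $N(A)$ |
| Rate | Limit of singular value sums | Continuity of $q$ |

In Hilbert space, for data near $y^*\neq0$ and outside $\overline{R(T)}$, the comparison (4.1.2) replaces the study of $F$ at $\alpha=0$. It also provides an explicit radius, a quadratic bound on the parameter, and a local minimizer of $J$.

## Bibliography

[1] F. S. V. Bazán. Fixed-point iterations in determining the Tikhonov regularization parameter. *Inverse Problems*, 24:035001, 2008.

[2] A. V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. *Mathematical Programming*, 10:287–311, 1976.

[3] M. S. Gockenbach and E. Gorgin. On the convergence of a heuristic parameter choice rule for Tikhonov regularization. *SIAM J. Sci. Comput.*, 40, 2018.

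[4] E. Gorgin. *An Analysis of Multiplicative Regularization*. PhD thesis, Michigan Technological University, 2015.

[5] M. Hanke and T. Raus. A general heuristic for choosing the regularization parameter in ill-posed problems. *SIAM J. Sci. Comput.*, 17:956–972, 1996.

[6] K. Ito, B. Jin, and T. Takeuchi. A regularization parameter for nonsmooth Tikhonov regularization. Preprint UTMS 2010–3, University of Tokyo, 2010.

[7] J. A. Orozco Rodríguez. *Regularization Methods for Inverse Problems*. PhD thesis, University of Minnesota, 2011.

[8] T. Regińska. A regularization parameter in discrete ill-posed problems. *SIAM J. Sci. Comput.*, 17:740–749, 1996.

[9] P. M. van den Berg, A. L. van Broekhoven, and A. Abubakar. Extended contrast source inversion. *Inverse Problems*, 15:1325–1344, 1999.
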